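\documentclass[aps,onecolumn,amsmath,amssymb,amsfonts]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{Catalysed Fixation in Evolutionary Games:\\
Breakdown of the Rare-Mutation Approximation under Non-Vanishing Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When mutations are rare, the long-run outcome of an evolutionary game is usually computed from two-strategy fixation probabilities, because each mutant is lost or fixed before the next one appears. We prove that, with three or more strategies, this method can give the wrong winner even though its premise holds. We consider the fitness-dependent Moran process with fixed selection intensity, population size $N\to\infty$ and mutation probability $\mu\ll1/(N\ln N)$. In every coordination game, fixation takes $O(\ln N)$ generations and the population is almost always monomorphic. Yet, for an open set of $3\times3$ coordination games, the predicted winner has vanishing stationary probability whenever $\mu$ decays at an exponential rate below a sharp threshold $\gamma_c>0$, and in particular for every power law. In a similar range of $\mu$, any strategy of any coordination game can be made the winner by adding one strictly dominated strategy that leaves the prediction asymptotically unchanged. We obtain the correct transition exponents from a multidimensional WKB action, under a recurrence condition satisfied by all $3\times3$ coordination games. Finally, in every coordination game the barrier protecting a resident is at least $2/(3R^2)$ times its lowest pairwise barrier, where $R$ is the ratio of the extreme fitnesses. The constant $2/3$ cannot be raised to $0.76$.
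\end{abstract}

\maketitle

\section{Introduction}

In evolutionary game theory, the success of a strategy in a finite population is measured by its ability to take over and to resist being taken over~\cite{HS,NSTF}. For two strategies both are expressed by explicit fixation probabilities. Mobilia and Assaf~\cite{MA} analysed these at finite selection intensity $w$ by the WKB method. In coordination games (CG), a single mutant fixates with a probability that is exponentially small in the population size $N$, and the exponent is an action along an optimal path (see also~\cite{AS}). They pointed to $3\times3$ games, and to a more general notion of evolutionary stability, as the next steps.

The standard way to pass from two strategies to many is the \textit{rare-mutation approximation} (RMA). The population is taken to jump between monomorphic states, at rates proportional to the two-strategy fixation probabilities. This is exact when the mutation probability $\mu$ tends to zero at fixed $N$~\cite{FI}. It yields a selection rule for $3\times3$ CG in large populations~\cite{FNTI}, and its uses range from the evolution of cooperation~\cite{Hauert} to the ranking of learning agents~\cite{rank}. How small must $\mu$ be? For two strategies, Wu \textit{et al.}~\cite{Wu} showed that $\mu\ll1/(N\ln N)$ suffices unless the game has a stable coexistence state, and corrections that keep track of polymorphic states have since been developed~\cite{Vasc}. The reason behind this condition is that fixation ends long before the next mutation, and it makes no reference to the number of strategies. Recent work on fixation with several strategies provides coupling bounds~\cite{FN} and weak-selection expansions~\cite{Braga} for the process without mutation, and does not test this reasoning.

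Here we show that the reasoning fails as soon as there are three strategies. Its premise is true: fixation is fast in every CG (Theorem~\ref{t:fast}). However, the simultaneous presence of a second mutant type costs only a factor $\mu$, while it can lower the action by an amount of order $N$. We call this \textit{catalysed fixation}. Under a recurrence condition that always holds for three strategies, we determine the resulting transition exponents on every exponential scale of $\mu$ (Theorem~\ref{t:wkb}). We then prove that the RMA selects the wrong strategy on an open set of $3\times3$ CG unless $\mu$ is exponentially small (Theorem~\ref{t:three}). If one dominated strategy with suitable payoffs may be added, the true winner can be chosen at will (Theorem~\ref{t:any}). Lastly, we show how much of the pairwise protection of a resident in a CG survives an attack by any number of mutant types (Theorem~\ref{t:stab}).

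Several related ideas are known. A second mutation can bypass an intermediate type by stochastic tunnelling~\cite{IMN}. In our setting, by contrast, every strategy is one mutation away from every other, and the catalyst acts through the payoffs. Optimal paths can leave an invariant axis~\cite{MS}, and can cross the interior of the simplex in noisy best-response dynamics~\cite{SS}. Kim and Wong~\cite{KW} showed that dominated strategies can change the long-run equilibrium of best-response dynamics. Theorem~\ref{t:any} is a counterpart in which the change is invisible to the zero-mutation limit. The general form of Theorem~\ref{t:wkb} is that of Freidlin--Wentzell theory~\cite{FW}. We prove it directly, because our rates degenerate at the boundary and $\mu$ depends on $N$.

\section{The models}

There are $d$ strategies, and $a_{kl}$ is the payoff of $k$ against $l$. A population with $n_k$ individuals of type $k$ has frequencies $x=n/N$. As in~\cite{MA}, self-interaction is not excluded and the fitnesses are
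\begin{equation}
f_k(x)=\sum_lF_{kl}x_l,\qquad F_{kl}=1-w+wa_{kl},\qquad \bar f=\sum_kx_kf_k .
\end{equation}
We take $0<w\le1$ and require of the payoffs only that all $F_{kl}>0$. The game is a CG if $a_{ll}>a_{kl}$ for all $k\ne l$.

At each step a parent is chosen proportionally to fitness, and its offspring replaces a uniformly chosen individual. The offspring mutates to each of the other strategies with probability $\mu$. A generation is $N$ steps, and $X_t$ is the frequency vector after $t$ steps. Without mutation, a $k$ replaces an $l$ with probability
\begin{equation}
T_{kl}(x)=x_kx_lf_k(x)/\bar f(x).
\end{equation}
Multiplying $F$ by a constant does not change the process. The rate equation
\begin{equation}\label{RD}
\dot x_k=x_k(f_k-\bar f)/\bar f
\end{equation}
has the same orbits as the replicator equation. We write $e_i$ for the $i$th unit vector, which is also the pure state of strategy $i$, and $\Delta_K$ for the closed face of the simplex spanned by a set $K$ of strategies.

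The game and $w$ are fixed as $N\to\infty$. Throughout, $\mu=\mu_N>0$ satisfies
\begin{equation}\label{mu}
\mu N\ln N\to0,\qquad -N^{-1}\ln\mu\to\gamma\in[0,\infty).
\end{equation}
Every power law $\mu=N^{-s}$ with $s>1$ has $\gamma=0$. The letters $c,C$ denote positive constants independent of $N$.

Let $\nu$ be the stationary distribution. Let $\tau$ be the first time $t\ge1$ at which $X_t$ is pure, and put $q_{ij}=P_{e_i}(X_\tau=e_j)$. The normalized restriction of $\nu$ to the pure states is stationary for $(q_{ij})$. By the Markov chain tree theorem~\cite{FW}, the weight of $e_i$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the $q_{kl}$ along the edges. Suppose that $q_{kl}=e^{-ND_{kl}+o(N)}$, and put
\begin{equation}\label{tree}
W_i=\min_{\text{trees directed towards }i}\ \sum_{k\to l}D_{kl}.
\end{equation}
If $W_i$ has a unique minimizer, its weight therefore tends to one.

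The RMA replaces $q_{ij}$, for $i\ne j$, by $\mu\phi_{ij}$. Here $\phi_{ij}$ is the fixation probability of one $j$ among $i$'s without mutation. We denote the resulting distribution on the pure states by $\nu^0$. With the fitnesses evaluated at $(1-y)e_i+ye_j$, one has~\cite{NSTF}
\begin{equation}\label{phi}
\phi_{ij}^{-1}=\sum_{m=0}^{N-1}\prod_{l=1}^m\frac{f_i}{f_j}\Big|_{y=l/N}.
\end{equation}
In a CG the largest term gives the exponent of~\cite{MA,AS},
\begin{equation}\label{B}
\phi_{ij}=e^{-NB_{ij}+o(N)},\qquad B_{ij}=\int_0^1\ln^+(f_i/f_j)\,dy ,
\end{equation}
where $\ln^+=\max(\ln,0)$. We call $B_{ij}$ the \textit{pairwise barrier}.

\section{Fixation times in coordination games}

We first establish the premise of the RMA. No information on the phase portrait of~(\ref{RD}) is needed.

\begin{theorem}\label{t:fast}
For every CG there is an integer $t_N=O(N\ln N)$ such that, for large $N$, all initial states and all integers $r\ge1$,
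\begin{equation}\label{tail}
P(\tau>rt_N)\le2^{-r}.
\end{equation}
This holds with or without mutation. Moreover,
\begin{equation}\label{add}
\sum_i\nu(e_i)=1-O(\mu N\ln N),\qquad q_{ij}=\mu\,[\phi_{ij}+O(\mu N\ln N)]\quad(i\ne j).
\end{equation}
\end{theorem}

\begin{pf}
We begin with an estimate for biased walks. Suppose that an integer observable $Y$ changes by at most one per step. Suppose also that, while $1\le Y\le L<N$, it decreases with probability at least $cY(N-Y)/N^2$, and increases with at most $1-c$ times the probability of a decrease. Then $(1-c)^{-Y}$ is a supermartingale until $Y$ leaves $[1,L]$, so a rise by $m$ has probability at most $(1-c)^m$. Each visit to a level is thus the last one with probability at least $c/2$. Summing the holding times, the mean exit time is $O(N\ln N)$.

Now consider the chain without mutation. On the states with support $K$, put $m(n)=\bar f(x)/\prod_{k\in K}n_k$. If $n'=n-e_k+e_l$ also has support $K$, then
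\[
m(n')\,T_{kl}(n'/N)=m(n)\,\frac{x_kx_l}{\bar f(x)}\Big[f_k(x)+\frac{F_{kl}-F_{kk}}N\Big].
\]
The right side is positive also when $n'$ has a smaller support. Summing over $k,l\in K$, the transition matrix $P$ satisfies
\begin{equation}\label{vol}
\sum_{n':\ {\rm supp}\,n'=K}m(n')P(n',n)\le m(n)\Big[1-\frac{\kappa(x)}{N\bar f(x)}\Big],
\end{equation}
where
\[
\kappa(x)=\sum_kx_kF_{kk}-\bar f=\sum_{k,l}x_kx_l(F_{ll}-F_{kl})\ge c\Big(1-\sum_kx_k^2\Big).
\]
This is a discrete version of the classical divergence formula for the replicator equation~\cite{HS}.

Choose $\eta>0$ such that $f_k\le(1-c)f_i$ whenever $k\ne i$ and $x_i\ge1-2\eta$. Let $U_K$ be the set of states with support $K$ and $\max_kx_k\le1-\eta$. On $U_K$ we have $\kappa\ge c\eta$. Iterating~(\ref{vol}) gives
\[
P_n(X_0,\dots,X_t\in U_K)\le e^{-ct/N}\sum_{n'}m(n')/m(n)\le CN^{2d}e^{-ct/N}.
\]
The support can only shrink. Hence, with probability $1-o(1)$, some $x_i$ exceeds $1-\eta$ within $CN\ln N$ steps. From then on we apply the walk estimate to $Y=N-n_i$, with $L=\lfloor2\eta N\rfloor$. For a suitable $t_N=O(N\ln N)$, absorption thus occurs within $t_N$ steps with probability at least $3/4$.

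By~(\ref{mu}), a mutation occurs in $t_N$ steps with probability $o(1)$. The Markov property now gives~(\ref{tail}). A pure state is left in one step with probability $(d-1)\mu$, so the mean return time to the pure states is at most $1+2(d-1)\mu t_N$. Kac's formula gives the first part of~(\ref{add}). After a first mutation, a second one occurs before $\tau$ with probability $O(\mu t_N)$, which gives the second part.
\end{pf}

The error in~(\ref{add}) is additive, whereas $\phi_{ij}$ is exponentially small. The estimate justifies the RMA when $\mu N\ln N\ll\min\phi_{ij}$, for instance when $\gamma>\max B_{ij}$. For larger $\mu$, the events with several mutations must be evaluated.

\section{WKB theory of coordination games}

The Hamiltonian of~\cite{MA} extends to $d$ strategies as
\begin{equation}
H(x,p)=\sum_{k,l}T_{kl}(x)\,(e^{p_k-p_l}-1).
\end{equation}
Solutions of $H(x,\nabla S)=0$ need not be smooth in several dimensions, so we work with an inequality. Call $S$ \textit{admissible} on $\Delta_K$ if it is a uniform limit of $C^1$ functions $\psi_m$ with $\limsup_m\max_{\Delta_K}H(x,\nabla\psi_m)\le0$. The restriction of such a function to a smaller face is again admissible. For distinct $i,j\in K$, define the action
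\begin{equation}
V_K(i,j)=\sup\{S(e_j)-S(e_i):\ S\text{ admissible on }\Delta_K\}.
\end{equation}

Suppose that $S$ depends only on $x_k$, with derivative $p$, and let $g$ be the mean fitness of the individuals not of type $k$. Then
\begin{equation}\label{lump}
\bar fH=x_k(1-x_k)(e^p-1)(f_k-ge^{-p}).
\end{equation}
For $0<x_k<1$, this is nonpositive exactly when $p$ lies between $0$ and $\ln(g/f_k)$. In particular, $V_{\{i,j\}}(i,j)=B_{ij}$.

We use the following recurrence condition.

\smallskip
\noindent\textbf{(R)} Every $\omega$-limit set of~(\ref{RD}) contains a rest point or one of finitely many periodic orbits.
\smallskip

\begin{theorem}\label{t:wkb}
For every CG satisfying {\rm(R)} and all $i\ne j$,
\begin{equation}\label{D}
-\frac1N\ln q_{ij}\ \to\ D_{ij}=\min_{K\supseteq\{i,j\}}\big[(|K|-1)\gamma+V_K(i,j)\big].
\end{equation}
Condition {\rm(R)} holds for all $3\times3$ CG and for all symmetric payoff matrices.
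\end{theorem}

The RMA keeps only the term $K=\{i,j\}$. Its exponent for $i\to j$ is therefore correct if and only if $(|K|-2)\gamma\ge B_{ij}-V_K(i,j)$ for every $K$.

We prove the two bounds separately, since they will also be used without~(R). The first rests on the logarithmic transformation familiar from exit problems for diffusions~\cite{EI}.

\begin{lemma}\label{l:low}
For any positive matrix $F$ and any distinct $i,j\in K$,
\[
q_{ij}\ge\mu^{|K|-1}e^{-NV_K(i,j)-o(N)}.
\]
\end{lemma}

\begin{pf}
Let $\Lambda$ be the set of states with support $K$. For $k\in K$, let $n^k\in\Lambda$ have exactly one individual of each type in $K\setminus\{k\}$. Let $h(n)$ be the probability that, from $n$, strategy $j$ fixates before any mutation occurs. From $e_i$, the state $n^i$ is reached by $|K|-1$ consecutive mutations with probability at least $(\mu/2)^{|K|-1}$. It remains to bound $h(n^i)$.

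On $\Lambda$ we have $h>0$ and
\begin{equation}\label{harm}
\sum_{k,l\in K}T_{kl}(n/N)\,\frac{h(n+e_k-e_l)}{h(n)}=\frac1{1-(d-1)\mu}.
\end{equation}
A single move therefore raises $\ln h$ by at most $C+\ln(N/n_k)+\ln(N/n_l)$. Two states of $\Lambda$ at $\ell^1$ distance $2m$ are joined by $m$ moves along which each coordinate is monotone. A sum of $\ln(N/s)$ over at most $m$ distinct integers $s\in[1,N]$ is at most $m\ln(eN/m)$. Hence the values of $\ln h$ at the two states differ by at most $Cm\ln(eN/m)$. Also, $1\ge h(n^j)\ge(c/N)^d$.

By the Arzel\`a--Ascoli argument, every subsequence has a further subsequence along which $N^{-1}\ln h$ converges uniformly to a continuous function $S$ on $\Delta_K$, with $S(e_j)=0$. We show that $S$ is admissible. This gives $S(e_i)\ge-V_K(i,j)$ and proves the lemma.

Let $\chi$ be a smooth probability density with compact support in the relative interior of $\Delta_K$. For small $\delta>0$ put
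\[
\psi(x)=\frac1{1-\delta}\int S\big((1-\delta)x+\delta y\big)\chi(y)\,dy .
\]
This function is smooth, and it tends uniformly to $S$ as $\delta\to0$. Fix $x\in\Delta_K$. Let $G$ be the density of $x'=(1-\delta)x+\delta y$, and let $\omega_N(n)\propto G(n/N)$ be probability weights on $\Lambda$. For $v=e_k-e_l$, summation by parts gives
\[
\sum_n\omega_N(n)\ln\frac{h(n+v)}{h(n)}\ \to\ -\int S\,\partial_vG=\partial_v\psi(x).
\]
On the support of $G$ we have $x_k\le x'_k/(1-\delta)$ for all $k$, and $|x-x'|\le C\delta$. Thus $T_{kl}(x)\le(1+C\delta)T_{kl}(x')$. Jensen's inequality and~(\ref{harm}) now yield
\[
1+H(x,\nabla\psi)=\sum_{k,l}T_{kl}(x)\,e^{\partial_{e_k-e_l}\psi(x)}\le1+C\delta ,
\]
with $C$ independent of $x$ and $\delta$.
\end{pf}

For the chain started at $e_i$, let $E_K$ be the event that $X_\tau=e_j$ and that $K$ is exactly the set of strategies seen up to time $\tau$. Thus $q_{ij}=\sum_KP(E_K)$.

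\begin{lemma}\label{l:up}
Let $F$ be a positive matrix for which~(\ref{tail}) holds, and let $S$ be admissible on $\Delta_K$. Suppose that there is a finite set $Z$ such that every orbit of~(\ref{RD}) in $\Delta_K$ has an $\omega$-limit point at which $S\in Z$. Then
\[
P(E_K)\le\mu^{|K|-1}e^{-N[S(e_j)-S(e_i)]+o(N)}.
\]
\end{lemma}

\begin{pf}
Let $r=|Z|$, and take $\epsilon>0$ smaller than half the distance between any two points of $Z$. Say that a time $t$ is \textit{marked by} $z\in Z$ if $X_t\in\Delta_K$ and $|S(X_t)-z|<\epsilon$. The vertices are rest points, so on $E_K$ the times $0$ and $\tau$ are marked.

By compactness, there is $L_0$ such that every orbit in $\Delta_K$ meets $\{{\rm dist}(S,Z)<\epsilon/2\}$ within time $L_0$. By the inequalities of Azuma and Gronwall, the chain follows this orbit for $L_0N$ steps, to any fixed accuracy, except with probability $e^{-cN}$. A run of $m$ such blocks in $\Delta_K$ with no marked time thus has probability at most $e^{-cmN}$. By~(\ref{tail}), $P(\tau>N^3)$ is superexponentially small. Given any $A$, we can therefore choose $L$ so that the following holds on $E_K$, outside an event of probability $e^{-AN}$: $\tau\le N^3$, and successive marked times are at most $LN$ apart. Since $\gamma<\infty$, the exceptional event is negligible for large $A$.

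On the remaining event, let $s_1$ be the last time in $[0,\tau]$ with the same mark as $0$. If $s_1<\tau$, let $t_1$ be the next marked time, let $s_2$ be the last time in $[0,\tau]$ with the same mark as $t_1$, and so on. No mark is used twice. We obtain fewer than $r$ non-overlapping intervals $[s_m,t_m]$, each of length at most $LN$. Across each of the at most $r$ complementary intervals, $S$ changes by less than $2\epsilon$.

Choose a $C^1$ function $\psi$ with $|\psi-S|\le\epsilon$ and $H(x,\nabla\psi)\le\epsilon/L$ on $\Delta_K$. Then
\begin{equation}\label{gain}
\sum_m[\psi(X_{t_m})-\psi(X_{s_m})]\ge S(e_j)-S(e_i)-4r\epsilon .
\end{equation}
For large $N$, uniformly in the state $x\in\Delta_K$,
\[
E_x\big[e^{N[\psi(X_1)-\psi(x)]};\,X_1\in\Delta_K\big]\le1+H(x,\nabla\psi)+o(1)\le e^{2\epsilon/L}.
\]
The same expectation, restricted to the event that the step is a mutation, is at most $C\mu$.

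On $E_K$ at least $|K|-1$ steps are mutations. Fix the times of $|K|-1$ of them, and fix the endpoints of the intervals. There are only polynomially many choices. For each choice, successive conditioning and Markov's inequality bound the probability that these mutations occur, that the chain lies in $\Delta_K$ during the intervals, and that~(\ref{gain}) holds, by
\[
(C\mu)^{|K|-1}\,e^{2r\epsilon N}\,e^{-N[S(e_j)-S(e_i)-4r\epsilon]}.
\]
Since $\epsilon$ is arbitrarily small, the lemma follows.
\end{pf}

\noindent\textit{Proof of Theorem~\ref{t:wkb}.}
By the two lemmas, it suffices to find a set $Z$ for each admissible $S$. The rest points with a given support $J$ form a convex set, on which
\[
H=\sum_{k,l\in J}x_kx_l[\cosh(p_k-p_l)-1].
\]
Along any segment in this set, the derivatives of the approximants $\psi_m$ tend uniformly to zero. So $S$ is constant there. Next, $e^s-1\ge s$ gives $\dot x\cdot\nabla\psi_m\le H(x,\nabla\psi_m)$. Hence $S$ is nonincreasing along orbits, and constant on each periodic orbit. Under~(R), these finitely many values form the set $Z$.

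For symmetric payoffs, $\bar f$ is a strict Lyapunov function~\cite{HS}, and~(R) follows. For $d=3$, use the coordinates $y_k=\ln(x_k/x_3)$, $k=1,2$. After a time change, (\ref{RD}) becomes $\dot y_k=f_k-f_3$, whose divergence is $\kappa(x)>0$. Bendixson's criterion excludes periodic orbits, and the Poincar\'e--Bendixson theorem gives~(R).\hfill$\square$

\medskip
To bound $V_K$ from above we need estimates on the slope of $S$. Write $\bar fH=\sum_{k<l}x_kx_lh_{kl}$, where, with $s=p_k-p_l$,
\[
h_{kl}=f_k(e^s-1)+f_l(e^{-s}-1)=\big(\sqrt{f_k}\,e^{s/2}-\sqrt{f_l}\,e^{-s/2}\big)^2-\big(\sqrt{f_k}-\sqrt{f_l}\big)^2 .
\]
Let $\sigma^2=\sum_{k<l}x_kx_l(\sqrt{f_k}-\sqrt{f_l})^2$, which is the variance of $\sqrt f$ in the population. If $H(x,p)\le0$ and $x_kx_l>0$, then
\begin{align}
p_k-p_l&\le\ln^+(f_l/f_k)&&\text{if }x_k+x_l=1,\label{s1}\\
|p_k-p_l|&\le2\sigma\,(x_kx_l)^{-1/2}(f_kf_l)^{-1/4},\label{s2}\\
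p_k-p_l&\le x_o\,\frac{x_k(\sqrt{f_o}-\sqrt{f_k})^2+x_l(\sqrt{f_o}-\sqrt{f_l})^2}{x_kx_l(f_k-f_l)}&&\text{if }x_k+x_l+x_o=1,\ f_k>f_l.\label{s3}
\end{align}
The first bound follows from~(\ref{lump}). For the second, the first square in $h_{kl}$ is at least $\sqrt{f_kf_l}\,[s+\frac12\ln(f_k/f_l)]^2$, and it is at most $\sigma^2/(x_kx_l)$ when $H\le0$. Apply this to $p$ and to the zero momentum, and use the triangle inequality. For the third, use $h_{kl}\ge(f_k-f_l)s$ and drop the first square in $h_{ko}$ and $h_{lo}$.

For the approximants of an admissible $S$, these bounds hold up to errors that vanish uniformly where $x_kx_l$, and in~(\ref{s3}) also $f_k-f_l$, are bounded below. Their integrals therefore bound the increase of $S$ along segments in the direction $e_k-e_l$. Endpoints with $x_kx_l=0$ are included by continuity.

\section{Fixation in $3\times3$ coordination games}

Inequality~(\ref{s3}) describes catalysis. A small subpopulation of type $o$ is kept alive at a price, and in its presence $k$ displaces $l$ by ordinary selection. We now show that this can be cheaper than every pairwise route. Fix $\lambda_1,\lambda_2,\lambda_3>0$. Let ${\cal G}_\varepsilon$ be the open set of payoff matrices with $|a_{kl}-1-A_{kl}|<\varepsilon^4/2$ for all $k,l$, where
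\begin{equation}\label{game}
A=\begin{pmatrix}\lambda_1\varepsilon^2&0&0\\0&\lambda_2\varepsilon^2&1\\-\lambda_3\varepsilon&0&1+\varepsilon^4\end{pmatrix}.
\end{equation}
For small $\varepsilon$ these are CG with positive payoffs, and $F_{kl}=1+wA_{kl}+O(w\varepsilon^4)$. We write $V=V_{\{1,2,3\}}$.

\begin{theorem}\label{t:three}
Let $(\lambda_1,\lambda_2,\lambda_3)=(1.02,\,1,\,0.75)$ and let $\varepsilon>0$ be sufficiently small. For every game in ${\cal G}_\varepsilon$ and every $w\in(0,1]$, the RMA predicts $\nu^0(e_1)\to1$. However, there is a threshold $\gamma_c\ge0.003\,w\varepsilon^2$ such that, under~(\ref{mu}),
\[
\nu(e_2)\to1\quad\text{if }\gamma<\gamma_c,\qquad\qquad\nu(e_1)\to1\quad\text{if }\gamma>\gamma_c .
\]
The threshold is $\gamma_c=B_{21}-\min\{V(1,2),V(1,3)\}$.
\end{theorem}

We first estimate the actions for general $\lambda_k$.

\begin{lemma}\label{l:path}
Fix $0<y_1<y_2<1$ and measure all actions in units of $w\varepsilon^2$. As $\varepsilon\to0$, uniformly over ${\cal G}_\varepsilon$ and $w\in(0,1]$,
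\[
B_{12}\to\frac{\lambda_1^2}{2(\lambda_1+\lambda_2)},\qquad B_{21}\to\frac{\lambda_2^2}{2(\lambda_1+\lambda_2)},\qquad B_{13}\to\frac{\lambda_3^2}2,\qquad B_{32}\to0,
\]
$B_{23}$ stays bounded away from zero, and
\begin{equation}\label{cat}
V(1,2)\le\int_{[0,1]\setminus[y_1,y_2]}[\lambda_1(1-y)-\lambda_2y]_+\,dy+\frac{\lambda_3^2}4\int_{y_1}^{y_2}\frac{1-y}y\,dy+o(1).
\end{equation}
\end{lemma}

\begin{pf}
On the edge from $e_i$ to $e_j$ we have $f_i-f_j=\alpha(1-y)-\alpha'y$, with $\alpha=F_{ii}-F_{ji}$ and $\alpha'=F_{jj}-F_{ij}$. Hence
\begin{equation}\label{area}
\int_0^1(f_i-f_j)_+\,dy=\frac{\alpha^2}{2(\alpha+\alpha')}.
\end{equation}
For $B_{12}$, $B_{21}$ and $B_{13}$, the fitnesses are $1+O(\varepsilon)$ wherever the integrand is positive. These barriers thus equal~(\ref{area}) up to a factor $1+O(\varepsilon)$. For $B_{23}$ and $B_{32}$ the factor is bounded above and below, since all fitnesses lie in $[1/2,3]$. This proves the claims on the pairwise barriers.

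Put $\eta=\varepsilon^{3/2}$ and join $e_1$ to $e_2$ by five segments:
(i) follow the edge until $x_2=y_1$;
(ii) convert type 1 into type 3 until $x_3=\eta$;
(iii) convert 1 into 2 until $x_2=y_2$;
(iv) convert all of type 3 back into 1;
(v) follow the edge to $e_2$.

Let $S$ be admissible. By~(\ref{s1}), its increase along (i) and (v) is at most $w\varepsilon^2$ times the first integral in~(\ref{cat}), up to $o(w\varepsilon^2)$. On (ii)--(iv), $x_1$ and $x_2$ are bounded below, all fitnesses are $1+O(\varepsilon)$, and
\[
f_2-f_1=w[x_3+O(\varepsilon^2)],\qquad f_3-f_k=w[-\lambda_3\varepsilon x_1+O(\eta)]\quad(k=1,2).
\]
In particular $\sigma^2=O(w^2\eta^2+w^2\varepsilon^2\eta)=O(w^2\eta^2)$. By~(\ref{s2}), the segments (ii) and (iv) contribute $O(w\eta^{3/2})=O(w\varepsilon^{9/4})$. On (iii) we have $x_3=\eta$ and $\varepsilon^2\ll\eta\ll\varepsilon$, so~(\ref{s3}) bounds the slope by
\[
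(1+o(1))\,\frac{\eta\,(w\lambda_3\varepsilon x_1/2)^2}{x_1x_2\,w\eta}=(1+o(1))\,w\varepsilon^2\,\frac{\lambda_3^2}4\,\frac{1-x_2}{x_2}.
\]
Adding the five contributions gives~(\ref{cat}).
\end{pf}

\noindent\textit{Proof of Theorem~\ref{t:three}.}
In units of $w\varepsilon^2$, we have $B_{21}\to1/4.04$, $B_{12}-B_{21}\to0.01$ and $B_{13}\to9/32$. With $y_1=1/5$ and $y_2=2/5$, Lemma~\ref{l:path} shows that $B_{12}-V(1,2)$ is asymptotically at least
\[
\int_{1/5}^{2/5}\Big[1.02-2.02y-\frac9{64}\,\frac{1-y}y\Big]dy=0.0828-\frac9{64}\Big(\ln2-\frac15\Big)>0.0134 .
\]
For small $\varepsilon$ we therefore have
\begin{equation}\label{order}
V(1,2)+0.003\,w\varepsilon^2\le B_{21}<\min(B_{12},B_{13}).
\end{equation}

Next we show that strategy 3 does not lower the barrier in the reverse direction. Let $S$ depend only on $x_1$, with derivative $\ln^+(f_2/f_1)$ evaluated at $(x_1,1-x_1,0)$. This derivative vanishes for $x_1\ge2/3$. The mean fitness $g$ of types 2 and 3 is given by
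\[
(1-x_1)\frac{g-1}w=\lambda_2\varepsilon^2x_2^2+(1-x_1)x_3-\lambda_3\varepsilon x_1x_3+Q(x),
\]
where $Q$ is a quadratic form with coefficients $O(\varepsilon^4)$. At fixed $x_1\le2/3$ we thus have $\partial g/\partial x_3=w[1+O(\varepsilon)]$, while $\partial f_1/\partial x_3=O(w\varepsilon^4)$. So $g/f_1$ is smallest at $x_3=0$, and $S$ is admissible on the whole simplex by~(\ref{lump}). Since $S(e_1)-S(e_2)=S(e_1)-S(e_3)=B_{21}$, Theorem~\ref{t:wkb} gives
\[
D_{21}=\gamma+B_{21}\le D_{31}.
\]
Also $D_{32}\le\gamma+B_{32}=\gamma+o(w\varepsilon^2)$. Theorem~\ref{t:stab} below, whose bound~(\ref{stab}) is proved independently of this section, gives $D_{23}\ge\gamma+cw\varepsilon^2$, with $c$ independent of $w$ and $\varepsilon$. Hence $D_{32}<\min(D_{21},D_{23},D_{31})$.

There are three trees directed towards each vertex, and~(\ref{tree}) becomes
\begin{align*}
W_1&=\min(D_{21}+D_{32},\,D_{21}+D_{31},\,D_{23}+D_{31})=D_{21}+D_{32},\\
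W_2&=\min(D_{12}+D_{32},\,D_{13}+D_{32},\,D_{12}+D_{31})=\min(D_{12},D_{13})+D_{32},\\
W_3&=\min(D_{13}+D_{23},\,D_{12}+D_{23},\,D_{13}+D_{21})>W_2 .
\end{align*}
By~(\ref{D}),
\[
W_2-W_1=\min(B_{12}-B_{21},\ B_{13}-B_{21},\ \gamma-\gamma_c).
\]
Together with~(\ref{order}) and~(\ref{add}), this proves the claims on $\nu$. The barriers $B_{kl}$ satisfy the same inequalities that we used for the $D_{kl}$. For the RMA, the same computation therefore gives $W_3>W_2$ and $W_2-W_1=\min(B_{12},B_{13})-B_{21}>0$.\hfill$\square$

\medskip
For example, take $\mu=N^{-100}$ in one of these games. The population is then polymorphic for a fraction $O(N^{-99}\ln N)$ of the time, and yet the total variation distance between $\nu$ and $\nu^0$ tends to one. The selection rule of~\cite{FNTI}, which is obtained by letting $\mu\to0$ before $N\to\infty$, thus depends on that order of limits.

\section{Fixation in the presence of a dominated strategy}

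If the catalyst need not be an equilibrium itself, then the prediction of the RMA puts no restriction on the winner.

\begin{theorem}\label{t:any}
Take any CG, any $w$ and any strategy $j$. One can add a strategy $0$, strictly dominated by all the others, so that all fitnesses remain positive and the following hold.

{\rm(a)} The conclusions of Theorem~\ref{t:fast} remain true.

{\rm(b)} The RMA gives vanishing weight to $0$, and its weight for each original strategy changes only by a factor $1+o(1)$.

{\rm(c)} There is $\gamma_0>0$ such that $\nu(e_j)\to1$ whenever~(\ref{mu}) holds with $\gamma<\gamma_0$.
\end{theorem}

\begin{pf}
Rescale the original $F$ so that its entries lie in $[1,R]$. With $\beta=1/(2R)$ and $M\ge4R^2$, define
\[
F_{0l}=\beta\quad\text{for all }l,\qquad F_{j0}=M,\qquad F_{k0}=1\quad(k\ne0,j).
\]

(a) Without mutation, the walk estimate in the proof of Theorem~\ref{t:fast} applies to $Y=n_0$, with $L=N-1$. Strategy $0$ is therefore lost or fixed in mean time $O(N\ln N)$. Once it is lost we are in the original CG, and the rest of that proof is unchanged.

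(b) For original strategies $i\ne k$, Eq.~(\ref{phi}) gives
\[
\phi_{i0}\le\beta^{N-1},\qquad\phi_{0k}\ge1-\beta,\qquad\phi_{ik}\ge R^{1-N}/N .
\]
The weight of $0$ is thus $O(\beta^N)$. If the RMA chain is observed only on the original strategies, its rates differ from the original ones by factors $1+O(N2^{-N})$. The tree theorem gives (b).

(c) There are $c,\eta_0>0$, independent of $M$, such that $f_k\le e^{-c}f_j$ for all $k\ne j$ when $x_j\ge1-\eta_0$. Take a nonconstant $C^1$ function $S$ of $x_j$, whose derivative lies in $[-c,0]$ and vanishes for $x_j\le1-\eta_0$. It is admissible by~(\ref{lump}). Every orbit either stays in $\{x_j\le1-\eta_0\}$ or converges to $e_j$, so Lemma~\ref{l:up} applies. It gives
\begin{equation}\label{out}
\sum_{k\ne j}q_{jk}\le\mu e^{-Nc_0+o(N)},
\end{equation}
with $c_0>0$ independent of $M$.

Now let $i\ne0,j$, and put $K=\{0,i,j\}$ and $\eta=M^{-1/2}$, with $M$ large. We follow an admissible function from $e_i$ to $e_j$ in three stages. The implied constants depend only on $R$.

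First convert $i$ into $j$ until $x_j=\eta$, and then $i$ into $0$ until $x_0=\eta$. Here $\sigma^2\le\bar f\le R+M\eta^2=R+1$. By~(\ref{s2}), the increase is $O(\sqrt\eta)$.

Next convert $i$ into $j$ until $x_i=\eta$. Here $f_j\ge M\eta\ge2f_i$, so~(\ref{s3}) bounds the slope by $2\eta/(x_ix_j)$. The increase is $O(\eta\ln(1/\eta))$.

Finally convert the remaining $i$'s and then the $0$'s into $j$. Here
\[
\sigma^2\le(1-x_j)\max_kf_k\le2\eta(R+M\eta)=O(1),
\]
so the increase is again $O(\sqrt\eta)$.

Thus $V_K(i,j)=O(M^{-1/4})$, which is less than $c_0/2$ for large $M$. Also $V_{\{0,j\}}(0,j)=0$ by~(\ref{s1}). Lemma~\ref{l:low} gives $q_{kj}\ge\mu^2e^{-Nc_0/2-o(N)}$ for all $k\ne j$. Stationarity requires
\begin{equation}\label{bal}
\sum_{k\ne j}\nu(e_k)q_{kj}=\nu(e_j)\sum_{k\ne j}q_{jk}.
\end{equation}
With~(\ref{out}), this gives $\sum_{k\ne j}\nu(e_k)\le e^{-N(c_0/2-\gamma)+o(N)}$. By (a), we obtain (c) with $\gamma_0=c_0/2$.
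\end{pf}

\section{Evolutionary stability in coordination games}

In the last construction, a catalyst makes the barrier around a resident arbitrarily low. Within the class of CG this cannot happen for a given range of fitnesses. The following bound is independent of the number of strategies and does not require~(R).

\begin{theorem}\label{t:stab}
In any CG, let $R=\max F_{kl}/\min F_{kl}$. For every strategy $i$,
\begin{equation}\label{stab}
\sum_{j\ne i}q_{ij}\le\mu\exp\Big[-\frac{2N}{3R^2}\min_{k\ne i}B_{ik}+o(N)\Big].
\end{equation}
Consequently, if
\begin{equation}\label{crit}
\frac2{3R^2}\min_{k\ne i}B_{ik}>\max_{k\ne i}B_{ki},
\end{equation}
then $\nu(e_i)\to1$ for every sequence $\mu$ satisfying~(\ref{mu}). Already for $d=3$, the constant $2/3$ in~(\ref{stab}) cannot be replaced by any number larger than $\ln2+1/16=0.7556\ldots$
\end{theorem}

\begin{pf}
Take $i=1$ and rescale $F$ so that its entries lie in $[1,R]$. For $k\ne1$ put $\alpha_k=F_{11}-F_{k1}$ and $\alpha'_k=F_{kk}-F_{1k}$, and define
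\[
b=\min_{k\ne1}\frac{\alpha_k^2}{2(\alpha_k+\alpha'_k)},\qquad u_k=\frac{\alpha_k}{2b},\qquad u_1=0 .
\]
Since $\ln^+(f_1/f_k)\le(f_1-f_k)_+$, Eq.~(\ref{area}) gives $b\ge\min_kB_{1k}$. The definition of $b$ gives $0<\alpha'_k\le2bu_k(u_k-1)$. In particular $u_k>1$ for $k\ne1$.

Put $z=\sum_ku_kx_k$ and $m=\sum_ku_k^2x_k$, so that $x_1\ge1-z$. Let $g_k=\sum_l(F_{kl}-F_{ll})x_l$, which differs from $f_k$ by a term independent of $k$. Because the game is a CG,
\[
g_1=-\sum_{l\ne1}\alpha'_lx_l\ge-2b(m-z),\qquad g_k\le-\alpha_kx_1=-2bu_kx_1\quad(k\ne1).
\]
For $z\le1$, the coefficient $u_k-z$ is nonpositive for $k=1$ and positive otherwise. Therefore
\begin{align}
\sum_kx_k(u_k-z)f_k=\sum_kx_k(u_k-z)g_k
&\le2bx_1\big[z(m-z)-(m-z^2)\big]\nonumber\\
&=-2bx_1m(1-z)\le-2bm(1-z)^2.\label{cov}
\end{align}

Now take
\[
S=\frac{2b}{3R^2}\big[1-(1-z)_+^3\big].
\]
Its momenta are $p_k=\theta u_k$, with $\theta=2b(1-z)_+^2/R^2$. For $z\ge1$ we have $H=0$. For $z<1$, note that $0\le p_k\le(R-1)/R^2\le\min(1,R-1)$. Each difference $s_{kl}=p_k-p_l$ then satisfies $\cosh s_{kl}-1\le(1+|s_{kl}|)s_{kl}^2/2\le Rs_{kl}^2/2$. Using $f_k\le R$ and symmetrizing in $k,l$, we get
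\[
\sum_{k,l}x_kx_lf_k(e^{s_{kl}}-1-s_{kl})\le R\sum_{k,l}x_kx_l(\cosh s_{kl}-1)\le R^2\theta^2(m-z^2).
\]
The remaining, linear part of $\bar fH$ is $\theta$ times the left side of~(\ref{cov}). Hence
\[
\bar fH\le\theta m\,[R^2\theta-2b(1-z)^2]=0,
\]
and $S$ is admissible.

The left side of~(\ref{cov}) equals $\bar f\dot z$. Every orbit therefore either stays in $\{z\ge1\}$ or converges to $e_1$. Lemma~\ref{l:up} applies with $Z=\{0,\,2b/(3R^2)\}$, and gives~(\ref{stab}). Criterion~(\ref{crit}) follows from the balance~(\ref{bal}) at $i$, from~(\ref{add}), and from the bound $q_{ki}\ge\mu e^{-NB_{ki}-o(N)}$ of Lemma~\ref{l:low}.

For the last claim, apply Lemma~\ref{l:path} with $\lambda_1=\lambda_3=1$ and $y_1=1/4$. Let $\varepsilon\to0$, and then let $\lambda_2\to0$ and $y_2\to1$. In units of $w\varepsilon^2$, the lowest pairwise barrier around $e_1$ tends to $1/2$, while the bound~(\ref{cat}) tends to
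\[
\int_0^{1/4}(1-y)\,dy+\int_{1/4}^1\frac{1-y}{4y}\,dy=\frac12\Big(\ln2+\frac1{16}\Big).
\]
These limits are uniform in $w$, and $R\to1$ as $w\to0$. Lemma~\ref{l:low} with $\gamma=0$ then contradicts~(\ref{stab}) for any larger constant.
\end{pf}

Condition~(\ref{crit}) is a comparison of the radius--coradius type~\cite{Ellison}. It involves only $R$ and the one-dimensional actions of~\cite{MA}, yet it guarantees long-run stability against all combinations of mutants.

\section{Conclusion}

We have shown that, under non-vanishing selection, a separation between the time scales of fixation and mutation does not reduce a game to pairwise contests. The long-run state of a coordination game is decided by exponentially rare transitions, and these can be dominated by episodes in which several mutant types are present together. Under condition~(R), Eq.~(\ref{D}) weighs the cost of the additional mutations against the action that they save. For three strategies this can already reverse the winner, unless mutations are exponentially rare.

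The results are asymptotic in $N$. The games~(\ref{game}) were chosen for ease of proof, and their threshold $\gamma_c$ is small. We have not determined whether~(R) can be dropped from Theorem~\ref{t:wkb}, nor where the optimal constant of Theorem~\ref{t:stab} lies between $2/3$ and $\ln2+1/16$.

\end{document}
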